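\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{col}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exm}{Example}
\newtheorem{remark}{Remark}
\def\E{\mathbb{E}}\def\P{\mathbb{P}}\def\R{\mathbb{R}}
\def\cX{\mathcal{X}}\def\cG{\mathcal{G}}\def\cR{\mathcal{R}}\def\cF{\mathcal{F}}
\def\cD{\mathcal{D}}\def\cW{\mathcal{W}}\def\cK{\mathcal{K}}
\def\ghat{\widehat{g}}\def\Xhat{\widehat{X}}\def\eps{\varepsilon}\def\one{\mathbf{1}}

\title{Time Series Generative Learning without Stationarity or Mixing:\\
Sharp Bounds for Every Sequence of Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how well the next $S$ states of a Markov time series can be generated from one
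trajectory of length $T$. Li, Wu and Feng (2024) stated a bound for this problem under the
assumption that the marginals converge at rate $t^{-\alpha}$. We remove all assumptions on the
marginals. The squared $L_1$ error of the generated path is bounded by a constant times the
probability of guessing the time index, to within $S$ steps, from a single state. For $N$
candidate generators, the number of guesses allowed is about $\log N$ plus the cumulative
approximation error. One adversarially learned generator achieves this at all horizons. For every
sequence of marginals we prove a lower bound that matches up to absolute constants and a factor of
two in time. Under the original assumption, the minimax rate is
$\min\{1,\,T^{-\alpha}+S\log N/T\}$, whereas the earlier bound has the form
$S^2(T^{-\alpha/(\alpha+1)}+\sqrt{\text{complexity}/T})$. Our error is measured from the last
observed state. We show that the earlier statement, which starts from an independent state, needs
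an additional mixing term, and we prove a corrected version with the faster rate.
\end{abstract}

\section{Introduction}
Many sequences that one would like to continue by simulation, such as scans of an aging brain, are
observed only once and are far from equilibrium. Their distribution drifts, and they may never
forget their initial state. This paper asks how much drift generative learning can tolerate, and
what the drift costs.

Conditional generative models \cite{ZJLH} have been extended to dependent data mostly under
stationarity and weak dependence. Examples are the analyses of Wasserstein GANs \cite{HR},
generative predictive distributions \cite{LM} and flow matching for Markov processes \cite{KNRS}.
Li, Wu and Feng \cite{LWF} proposed a much weaker hypothesis. They observe a time-homogeneous
Markov series $X_0,\dots,X_T$, fit a generator $\ghat$ by an $f$-GAN, and continue the series by
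\begin{equation}\label{eq:gen}
\Xhat_T=X_T,\qquad \Xhat_{T+s}=\ghat(\eta_{T+s-1},\Xhat_{T+s-1}),\quad 1\le s\le S,
\end{equation}
with independent Gaussian vectors $\eta_t$. They assume only that the law $p_t$ of $X_t$ satisfies
\begin{equation}\label{eq:A}
\|p_t-p_\infty\|_{L_1}=O(t^{-\alpha}).
\end{equation}
Their main result (Theorem 3) bounds the squared $L_1$ error of the generated joint law by
approximation errors plus a term of order
\begin{equation}\label{eq:old}
S^2\Big(T^{-\alpha/(\alpha+1)}+\sqrt{(\mathrm{Pdim}_{\cG_1}+\mathrm{Pdim}_{\mathcal H_1})\log T/T}\Big).
\end{equation}
Here $\cG_1$ and $\mathcal H_1$ are bounded classes of generators and discriminators, and the
factor $S^2$ is read from their proof.

Prediction without mixing has been studied in information theory. Han, Jana and Wu \cite{HJW} and
Han, Jiang and Wu \cite{HJiW} bound the one-step risk at the last observed state by the redundancy
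of the model. For a stationary chain whose kernel is one of $N$ known kernels, this gives
$\log N/T$. Bounds for nonstationary processes are available in terms of a model-dependent
discrepancy \cite{KM}. Closest to our treatment of nonstationarity is a lemma of Norris, Peres and
Zhai \cite[Lemma 2.1]{NPZ}. It bounds the probability that a finite chain first hits a state at
time $t$ by $t^{-1}\sum_z\sup_u p_u(z)$.

For misspecified models, Sart \cite{Sart} proved Hellinger oracle inequalities for arbitrary
homogeneous chains. His loss is averaged over the training states, and he uses mixing to pass to a
deterministic loss. The effect of the horizon has been analyzed for independent training
trajectories \cite{FBM,RBHKF}. To our knowledge, no earlier result determines the error of a path
generated at a prescribed time from one nonstationary trajectory on a general state space.

We determine it through a guessing game. A time $\tau$ is drawn uniformly from
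$\{n,\dots,2n-1\}$. A player sees only $X_\tau$ and names $R$ intervals of length $S$. Let
$\kappa_n(S,R)$ be the best probability that one of them contains $\tau$. In imaging terms, it
measures how precisely one scan reveals the age of the subject. For \emph{every} sequence of
marginals, we prove that the minimax squared $L_1$ error $\mathfrak R_T$ with $N$ candidate
generators satisfies
\begin{equation}\label{eq:intro}
c\,\kappa_{T}(S,\log_2N)\ \le\ \mathfrak R_T\ \le\ C\,\kappa_{\lceil T/2\rceil}(S,\log_2N),
\end{equation}
with absolute constants. The worst case is over all dynamics with the given marginals, allowing one
extra uniform coordinate. Misspecification adds to the number of guesses, again with matching
bounds. Hence \eqref{eq:A} is replaced by a necessary and sufficient condition, which also admits
random walks and other series with no limit law. Under \eqref{eq:A} itself, the rate
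\eqref{eq:old} improves to
\begin{equation}\label{eq:new}
T^{-\alpha}+S\log N/T ,
\end{equation}
which is optimal in $T$, $S$ and $N$ and carries no charge for the size of the discriminators.

Our formulation differs from that of \cite{LWF} in three ways. The error is measured from the
observed state $X_T$, as in \eqref{eq:gen}. Complexity is measured by description length, not by
pseudo dimension. Proposition \ref{prop:neg} shows that neither change can be dropped. Finally, we
replace the $f$-GAN by a randomized adversarial estimator. Our claims about it are statistical; we
do not claim that it can be computed efficiently.

Section \ref{sec:2} defines the loss and the estimator. Section \ref{sec:3} contains the upper
bound, the lower bound and the consequences for neural networks. Section \ref{sec:4} treats lag-$k$
series. Proofs are collected in the appendix.

\section{Loss and estimation}\label{sec:2}
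Throughout, $\{X_t\}_{t\ge0}$ is a time-homogeneous Markov chain on a Borel set $\cX\subset\R^p$,
with kernel $K$ and marginals $p_t$. These are the Markov and conditional invariance conditions of
\cite{LWF}, except that Lebesgue densities need not exist. We write $\E_x$ for expectation given
$X_0=x$, and $K^{[S]}(x)$ for the law of $(X_0,\dots,X_S)$ given $X_0=x$. For probability measures,
\[
\|P-Q\|=\int|dP-dQ|,\qquad H^2(P,Q)=\frac12\int(\sqrt{dP}-\sqrt{dQ})^2,
\]
so that $2H^2\le\|P-Q\|\le\sqrt8\,H$. Densities between kernels are chosen jointly measurable. The
letter $C$ denotes absolute constants.

A generator is a measurable map $g:\R^m\times\cX\to\cX$. Its kernel $Q_g(x)$ is the law of
$g(\eta,x)$ with $\eta\sim N(0,I_m)$. Every kernel has this form, by the noise outsourcing lemma
\cite{Kal}. The one-step error of $g$ is
\[
\eps_g(x)=H^2\big(K(x),Q_g(x)\big).
\]
We measure the generation \eqref{eq:gen} by
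\begin{equation}\label{eq:risk}
\cR_{T,S}=\E\big\|Q_{\ghat}^{[S]}(X_T)-K^{[S]}(X_T)\big\|^2 .
\end{equation}
By convexity, $\cR_{T,S}$ bounds the squared $L_1$ distance between the laws of
$(X_0,\dots,X_T,\Xhat_{T+1},\dots,\Xhat_{T+S})$ and $(X_0,\dots,X_{T+S})$. It therefore controls
the joint and pairwise distribution matching sought in \cite{LWF}.

The proof in \cite{LWF} holds $\ghat$ fixed and draws a new starting state from $p_T$. The quantity
it treats is thus
\[
\cR^\circ_{T,S}=\E\Big(\int\big\|Q_{\ghat}^{[S]}(x)-K^{[S]}(x)\big\|\,p_T(dx)\Big)^2 .
\]

\begin{prop}\label{prop:neg}
The following hold with stationary real-valued chains that have transition densities.
\begin{itemize}
\item[(a)] There are two chains such that, for every $T$ and every estimator,
$\cR^\circ_{T,1}\ge2^{-11}$ under one of them. For suitable finite classes $\cG_1$ and
$\mathcal H_1$, the bound in \cite[Theorem 3]{LWF} tends to zero under both.
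\item[(b)] For every $T$ there is a family of chains whose generators are continuous, are bounded
by one and form a class of pseudo dimension at most one, such that every estimator has worst-case
risk $\cR_{T,1}\ge1/2$.
\end{itemize}
\end{prop}

\begin{remark}
By part (a), \cite[Theorem 3]{LWF} does not hold as stated. The step that fails is the
symmetrization inequality in their Proposition 4: without ergodicity, time averages need not
approach expectations. Both mechanisms in Proposition \ref{prop:neg} are known. See \cite{HJW,CM}
for unvisited classes of states, and \cite{Lit,DT} for binary search.
\end{remark}

We now define the estimator. Let $\cG$ be a finite or countable class of generators, with prior
weights $\pi_g>0$ that sum to one. For each pair $g,g'\in\cG$, fix a measurable discriminator
$D_{g,g'}:\cX^2\to[0,1]$, with $D_{g',g}=1-D_{g,g'}$. Its task is to make the GAN objective
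\cite{GAN}
\[
\mathcal L_x(g,g';D)=\tfrac12\E\log D(x,g(\eta,x))+\tfrac12\E\log\{1-D(x,g'(\eta,x))\}
\]
large. We record the shortfall as
\[
\zeta(x)=1\wedge\sup_{g,g'\in\cG}\Big\{\sup_D\mathcal L_x(g,g';D)-\mathcal L_x(g,g';D_{g,g'})\Big\},
\]
where the inner supremum is over all measurable $D$. These discriminators compare two simulators
and use no observations. The \emph{optimal discriminators} $D_{g,g'}=dQ_g/d(Q_g+Q_{g'})$ are
determined by $\cG$ alone and give $\zeta\equiv0$.

The observed transition at time $t$ scores $g$ against $g'$ through
\begin{align*}
\psi_{g,g'}&=\frac{\sqrt{D_{g,g'}}-\sqrt{1-D_{g,g'}}}{\sqrt{D_{g,g'}}+\sqrt{1-D_{g,g'}}},\\
\phi_t(g,g')&=\psi_{g,g'}(X_t,X_{t+1})-\tfrac12\psi_{g,g'}(X_t,g(\eta_t,X_t))
-\tfrac12\psi_{g,g'}(X_t,g'(\eta_t,X_t)).
\end{align*}
With $\gamma=1/56$, weights on $\cG$ are updated by
\begin{equation}\label{eq:update}
w_{t+1}(g)=w_t(g)\{1+\gamma A_t(g)\},\qquad A_t(g)=\sum_{g'}w_t(g')\phi_t(g,g').
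\end{equation}
Since $\phi_t$ is antisymmetric and $|\phi_t|\le2$, the weights stay positive and sum to one.

For $T\ge1$, let $n=\lceil T/2\rceil$ and $I_n=\{n,\dots,2n-1\}$. The estimator has three steps.
\begin{enumerate}
\item Draw $\tau$ uniformly from $I_n$, independently of the data, and set $w_\tau=\pi$.
\item Apply \eqref{eq:update} for $t=\tau,\dots,T-1$.
\item Draw one generator $\ghat$ from $w_T$.
\end{enumerate}
It uses neither the horizon $S$ nor any knowledge of the marginals.

\begin{remark}
The transform $\psi$ comes from $\rho$-estimation \cite{BB}. Centered Hellinger tests appear in
\cite{Bar11}, and posteriors built from pairwise tests in \cite{Bar24}. The product update is that
of \cite{CMS}. Averaging over the length of the training window is the device of \cite{HJW,HJiW},
which goes back to \cite{YB}.
\end{remark}

\section{Convergence analysis for lag-1 time series}\label{sec:3}

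\subsection{Upper bounds for iterative generation}
The marginals enter our bounds only through the following quantity.

\begin{defn}
Let $r:\cX\to[1,\infty)$ be measurable. An \emph{$r$-rule} is a measurable map
$x\mapsto L(x)\subset I_n$ with $|L(x)|\le r(x)$. It \emph{covers} $t$ at $x$ if $i\le t<i+S$ for
some $i\in L(x)$. The \emph{dating probability} is
\[
\kappa_n(S,r)=\sup_{r\text{-rules }L}\ \frac1n\sum_{t\in I_n}p_t\{x: L\text{ covers }t\text{ at }x\}.
\]
\end{defn}

\begin{thm}\label{thm:main}
(Iterative generation) Let $\{X_t\}$ be any time-homogeneous Markov chain, with any initial law.
Let $\ghat$ be the estimator of Section \ref{sec:2} and $n=\lceil T/2\rceil$. Then, for all
$S\ge1$,
\[
\cR_{T,S}\le C\inf_{g\in\cG}\kappa_n(S,r_g),
\]
where
\[
r_g(x)=\underbrace{1+\log(1/\pi_g)}_{\text{statistical part}}
+\underbrace{\E_x\sum_{j=0}^{2n-1}(\eps_g+\zeta)(X_j)}_{\text{approximation part}} .
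\]
\end{thm}

The next proposition makes the bound explicit.

\begin{prop}\label{prop:kappa}
For every finite measure $\nu$ on $\cX$,
\begin{equation}\label{eq:nu}
\kappa_n(S,r)\le\frac Sn\int r\,d\nu+\max_{t\in I_n}(p_t-\nu)_+(\cX).
\end{equation}
For every integer $R\ge1$,
\begin{equation}\label{eq:slow}
\min\Big\{1,\frac{SR}n\Big\}\le\kappa_n(S,R)\le SR\Big(\frac1n+\frac12\|p_{n+1}-p_n\|\Big).
\end{equation}
\end{prop}

\begin{col}\label{col:conv}
If $\|p_t-p_\infty\|\to0$, then
\[
\cR_{T,S}\le C\|p_n-p_\infty\|+CS\inf_{g\in\cG}\Big\{\frac{1+\log(1/\pi_g)}T
+\int(\eps_g+\zeta)\,dp_\infty\Big\}.
\]
In particular, under \eqref{eq:A} and with the uniform prior on $N\ge2$ generators,
\begin{equation}\label{eq:rate}
\cR_{T,S}\le\underbrace{O(T^{-\alpha})+C\,\frac{S\log N}{T}}_{\text{statistical error}}
+\underbrace{CS\int\zeta\,dp_\infty+CS\min_{g\in\cG}\int\eps_g\,dp_\infty}_{\text{approximation error}},
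\end{equation}
where the first term does not depend on $S$ or $N$.
\end{col}

The four terms of \eqref{eq:rate} correspond to $\Delta_1,\dots,\Delta_4$ in \cite[Theorem 3]{LWF}.
The first has exponent $\alpha$ instead of $\alpha/(\alpha+1)$. The second decays like $1/T$
instead of $1/\sqrt T$. The third can be made zero at no statistical cost.

The fourth uses a weaker discrepancy than $\Delta_4$. The curvature condition of \cite{LWF}, with
constants $a>0$ and $0<b<1$, gives
\[
f(u)-f'(1)(u-1)\ge\frac a2\,\frac{(u-1)^2}{1-b+bu}\ge\frac a2(\sqrt u-1)^2 .
\]
So $\int\eps_g\,dp_T$ is at most $1/a$ times their $f$-divergence, and it can be small when that
divergence is infinite. Replacing $p_\infty$ by $p_T$ in \eqref{eq:rate} costs $O(ST^{-\alpha})$.

Theorem \ref{thm:main} also covers series for which \eqref{eq:A} fails. By \eqref{eq:slow}, a
correctly specified finite class with optimal discriminators gives consistent generation as soon as
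$\|p_{t+1}-p_t\|\to0$.

\begin{exm}\label{ex:rw}
Let $p_t=N(\beta t,t)$, as for a Gaussian random walk with drift $\beta$. For integers $R\ge1$,
\[
\kappa_n(S,R)\asymp\min\{1,SR/n\}\ \text{ if }\beta=0,\qquad
\kappa_n(S,R)\asymp\min\{1,SR/\sqrt n\}\ \text{ if }\beta=1 .
\]
Thus the marginals of a driftless walk allow the same rate as stationary ones. At the other
extreme, $\kappa_n(S,R)=1$ when the $p_t$ are mutually singular.
\end{exm}

The same estimator also gives a corrected bound for the loss used in \cite{LWF}.

\begin{col}\label{col:fresh}
Let $\beta_T(k)=\frac12\E\|K^k(X_T)-p_T\|$, where $K^k$ is the $k$-step kernel. For all $S,k\ge1$,
\[
\cR^\circ_{T,S}\le C\inf_{g\in\cG}\kappa_n(S+k,r_g)+C\beta_T(k).
\]
\end{col}

The triangle inequality gives $\beta_T(k)\le\beta(k)+\|p_T-p_\infty\|$, where $\beta(k)$ is the
$\beta$-mixing coefficient of the chain started from $p_\infty$. So if \eqref{eq:A} holds and
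$\beta(k)$ decays geometrically, then \eqref{eq:rate} holds for $\cR^\circ_{T,S}$ with $S$ replaced
by $S+O(\log T)$.

Three propositions underlie Theorem \ref{thm:main}. In them the chain starts at $x$, the weights
start from $w_0=\pi$, and
\[
\ell_j=\sum_gw_j(g)\eps_g(X_j),\qquad u_j(x)=\E_x\{\ell_j+\zeta(X_j)\}.
\]

\begin{prop}\label{prop:path}
For every generator $g$ and all $x$ and $S$,
\[
\big\|Q_g^{[S]}(x)-K^{[S]}(x)\big\|^2\le176\,\E_x\Big[1\wedge\sum_{s<S}\eps_g(X_s)\Big].
\]
\end{prop}

\begin{prop}\label{prop:regret}
For all $g\in\cG$ and $x\in\cX$, we have $\sum_{j<2n}u_j(x)\le224\lfloor r_g(x)\rfloor$.
\end{prop}

\begin{prop}\label{prop:freeze}
For all $x\in\cX$, $j\ge0$ and $S\ge1$,
\[
a_j(x):=\E_x\sum_gw_j(g)\Big[1\wedge\sum_{s<S}\eps_g(X_{j+s})\Big]\le6\sum_{s<S}u_{j+s}(x).
\]
\end{prop}

\begin{remark}
Proposition \ref{prop:path} is a truncated form of the Hellinger chain rule \cite{Jay,FHQR}.
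Proposition \ref{prop:regret} says that the learner makes a total error of order $r_g(x)$ from any
starting state $x$. Proposition \ref{prop:freeze} shows that freezing the weights costs only a
constant factor, so one generator serves all horizons. Together they confine the error to about
$r_g(x)$ stretches of length $S$, whose positions depend only on $x=X_\tau$. If the learner often
errs at time $T$, then $X_\tau$ reveals $T-\tau$, and hence $\tau$.
\end{remark}

\subsection{Matching lower bounds}
A \emph{forecaster} is any procedure, possibly randomized, that maps $X_0,\dots,X_T$ to a law for
the path $(X_T,\Xhat_{T+1},\dots,\Xhat_{T+S})$. Its risk is \eqref{eq:risk} with this law in place
of $Q^{[S]}_{\ghat}(X_T)$. Let $\mathsf U$ be the uniform law on $[0,1]$. Appending independent
uniform noise to a chain changes its marginals to $p_t\otimes\mathsf U$. By Fubini's theorem, this
does not change $\kappa_n(S,R)$ for constant $R$.

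\begin{thm}\label{thm:lower}
(Lower bound) Let $\{p_t\}$ be the marginals of any time-homogeneous Markov chain on $\cX$, and let
$T,S,R\ge1$ be integers. There are kernels $K_\theta$ on $\cX\times[0,1]$, indexed by
$\theta\in\{0,1\}^R$, with the following properties.
\begin{itemize}
\item[(i)] Started from $p_0\otimes\mathsf U$, each has marginals $p_t\otimes\mathsf U$ for all $t$.
\item[(ii)] Under $K_\theta$ and from any starting state,
$\sum_{j<T}H^2(K_\theta(X_j),K_0(X_j))\le R$ almost surely.
\item[(iii)] With the initial law in (i), every forecaster has $\cR_{T,S}\ge\kappa_T(S,R)/18$ under
some $\theta$. Also, under some $\theta$, the unconditional laws of
$(X_T,\Xhat_{T+1},\dots,\Xhat_{T+S})$ and $(X_T,\dots,X_{T+S})$ are at $L_1$ distance at least
$\kappa_T(S,R)/18$.
\end{itemize}
\end{thm}

Fix such marginals $\{p_t\}$. For a class $\cG$ and an integer $B\ge0$, let $\mathcal P(\cG,B)$ be
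the set of homogeneous chains with marginals $p_t\otimes\mathsf U$ for which some $g\in\cG$
satisfies $\sup_x\E_x\sum_{j<T}\eps_g(X_j)\le B$. Thus $B=0$ means correct specification. Define
\[
\mathfrak R_T(S,N,B)=\sup_{|\cG|\le N}\ \inf_{\text{forecasters}}\ \sup_{\mathcal P(\cG,B)}\cR_{T,S}.
\]

\begin{thm}\label{thm:minimax}
(Minimax risk) Suppose that $R=\max\{\lfloor\log_2N\rfloor,B\}\ge1$. For all $T,S\ge1$,
\[
\tfrac1{18}\,\kappa_T(S,R)\le\mathfrak R_T(S,N,B)\le C\,\kappa_{\lceil T/2\rceil}(S,R).
\]
For fixed $S$, $N$ and $B$, the minimax risk tends to zero if and only if
\begin{equation}\label{eq:iff}
\frac1T\int\max_{T\le t<2T}dp_t\longrightarrow0 .
\end{equation}
\end{thm}

The lower bound concerns the hardest dynamics with the given marginals, and a particular model may
be easier. It applies even to forecasters that know the marginals. Under \eqref{eq:A}, the hard
chains can be chosen inside the model of \cite{LWF}.

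\begin{col}\label{col:sharp}
For all $\alpha>0$, $T,S\ge1$ and $N\ge2$, there is a family of at most $N$ real-valued homogeneous
chains with the following properties. Each has marginal and transition densities and satisfies
$\|p_t-p_\infty\|\le t^{-\alpha}$ for $t\ge1$. Every forecaster has, under one of them,
\[
\cR_{T,S}\ge c_\alpha\min\{1,\ T^{-\alpha}+S\log N/T\},
\]
where $c_\alpha>0$ depends only on $\alpha$.
\end{col}

\subsection{Neural network generators}
We consider generators with a Gaussian output layer,
\begin{equation}\label{eq:net}
g(\eta,x)=\mu(\eta',x)+\sigma\eta'',\qquad \eta=(\eta',\eta'')\in\R^{m-p}\times\R^p,
\end{equation}
where $m>p$, $\cX=\R^p$ and $\mu$ is a ReLU network. In this subsection the discriminators are
optimal.

\begin{prop}\label{prop:net}
(a) Fix $\sigma\in(0,1]$ and $M\ge1$. Let $\mathcal N$ consist of the generators \eqref{eq:net} of
one architecture, with $\cD$ affine layers, $\cK$ parameters in $[-M,M]$, and all layer sizes
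(including input and output) at most $\cW$. Suppose that \eqref{eq:A} holds and that $p_\infty$ has
a finite second moment. With the uniform prior on a suitable grid $\cG\subset\mathcal N$,
\[
\cR_{T,S}=O\Big(T^{-\alpha}+\frac{S\cK\{\cD\log(M(\cW+1))+\log(T/\sigma)\}}{T}
+S\inf_{g\in\mathcal N}\int\eps_g\,dp_\infty\Big).
\]
(b) Let $\cG$ consist of all generators \eqref{eq:net} with rational parameters and rational
$\sigma>0$, with any positive prior. Then $\cR_{T,S}\to0$ for every fixed $S$ and every chain that
has transition densities and satisfies $\|p_t-p_\infty\|\to0$.
\end{prop}

For fixed $S$ and up to logarithms, the second term in (a) is the square of the generator term in
\cite[Proposition 5]{LWF}. Part (b) needs no rate of convergence, and no continuity or boundedness
of the true generator.

\section{Extension to lag-$k$ time series}\label{sec:4}
Suppose that the law of the next state is a fixed function of the last $k$ states. Then
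$\mathbf X_t=(X_t,\dots,X_{t+k-1})$ is a homogeneous chain, observed up to time $T-k+1$. A lag-$k$
generator acts on it by dropping the oldest coordinate and appending a new one. The resulting
kernels are singular, which Theorem \ref{thm:main} allows. The Hellinger distance between two of
them equals that between the laws of the appended coordinate. We therefore obtain the following
directly.

\begin{col}
For $T\ge2k$, Theorem \ref{thm:main} holds for lag-$k$ generation, with
$n=\lceil(T-k+1)/2\rceil$ and the marginals of $\mathbf X_t$. If these marginals satisfy
\eqref{eq:A}, as in \cite[Assumption 2]{LWF}, then \eqref{eq:rate} holds.
\end{col}

\appendix
\section{Proofs}
We first prove Propositions \ref{prop:neg}--\ref{prop:freeze}, then the upper and lower bounds, and
then Proposition \ref{prop:net}. A lemma on the scores comes last.

\subsection{Proof of Proposition \ref{prop:neg}}
Let $\Phi$ be the standard normal distribution function.

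(a) On $[2,3]$, let $q_0(y)=1$ and $q_1(y)=y-3/2$, so that $\|q_0-q_1\|=1/4$. For
$\theta\in\{0,1\}$, let $K_\theta(x)$ be uniform on $[0,1]$ when $x\in[0,1]$, and have density
$q_\theta$ when $x\in[2,3]$. Start from the equal mixture of these two laws, which is stationary.

With probability $1/2$ the data stay in $[0,1]$, and then their law does not depend on $\theta$.
The density of $p_T$ is at least $1/4$ on $[2,3]$. Hence, for any kernel $Q$, the two values of
$\int\|Q(x)-K_\theta(x)\|\,p_T(dx)$ sum to at least $1/16$. The mean of their squares is at least
$2^{-10}$, which proves the lower bound.

Let $\cG_1$ consist of the two generators obtained by applying the conditional quantile functions
to $\Phi(\eta)$. Take $f(u)=u\log u$, and let $\mathcal H_1$ consist of the functions
$f'(dK_{\theta'}/dK_\theta)$ on $[0,1]^2\cup[2,3]^2$. All these functions are continuous and bounded
on closed sets, so they have continuous bounded extensions. The classes contain the true generator
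and every optimal discriminator. In the notation of \cite{LWF}, it follows that
$\Delta_3=\Delta_4=0$, while $\Delta_1+\Delta_2\to0$.

(b) Take the binary tree with levels $0,\dots,2T+1$. Number the root $1$ and the children of $v$ by
$2v$ and $2v+1$, and identify the nodes with dyadic subintervals of $[0,1)$. For $\theta\in[0,1)$,
set $c_\theta(v)=2v+\one\{\theta\ge\text{midpoint of }v\}$ at inner nodes and $c_\theta(v)=1$ at
leaves. Define
\[
g_\theta(\eta,x)=c_\theta(v)+\Phi(\eta)/2\qquad\text{for }x\in[v,v+1/2].
\]
Interpolate linearly in $x$ between these intervals, and extend by constants outside them. The
functions $g_\theta$ are pointwise nondecreasing in $\theta$, so their pseudo dimension is at most
one. Rescaling the state makes them bounded by one.

The chain cycles along the branch of $\theta$. It is stationary when started uniformly on the
intervals of that branch. Let $\theta$ be uniform. With probability $1/2$ the starting level $k$ is
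at most $T$. The data then depend only on the first $k+T$ binary digits of $\theta$. The next digit
is a fair bit that selects one of two mutually singular laws for $X_{T+1}$. The distances from any
forecast to these laws sum to at least $2$, so their mean square is at least $1$. \qed

\subsection{Proofs of Proposition \ref{prop:kappa} and Example \ref{ex:rw}}
Given an $r$-rule, let $E_t$ be the set of states at which it covers $t$. Then
$\sum_t\one_{E_t}\le Sr$ and $p_t(E_t)\le\nu(E_t)+(p_t-\nu)_+(\cX)$. Averaging over $t$ gives
\eqref{eq:nu}.

A rule that ignores $x$ gives the lower bound in \eqref{eq:slow}. For the upper bound, take
$\nu=p_n+\sum_{t=n}^{2n-2}(p_{t+1}-p_t)_+$, which dominates $p_t$ for all $t\in I_n$. Kernels
contract the $L_1$ distance, so $\nu(\cX)\le1+\frac n2\|p_{n+1}-p_n\|$.

In Example \ref{ex:rw} with $\beta=0$, the measure $\nu=\sqrt2\,p_{2n}$ dominates $p_t$ for
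$t\in I_n$, so \eqref{eq:nu} and \eqref{eq:slow} give the claim. For $\beta=1$, Pinsker's
inequality gives $\|p_{n+1}-p_n\|=O(n^{-1/2})$, and \eqref{eq:slow} gives the upper bound. For the
lower bound, cover the $\min(SR,n)$ points of $I_n$ nearest to $x$. This succeeds whenever
$|X_\tau-\tau|<SR/2$, which has probability at least $\P(|N(0,2n)|<SR/2)$. \qed

\subsection{Proof of Proposition \ref{prop:path}}
Let $\rho(y,\cdot)$ be the density of the absolutely continuous part of $Q_g(y)$ with respect to
$K(y)$. Put
\[
U_s=\prod_{i<s}\sqrt{\rho(X_i,X_{i+1})},\qquad \Sigma_s=\sum_{i<s}\eps_g(X_i),\qquad
b=\E_x(1\wedge\Sigma_S).
\]
Then $U_s^2$ is a supermartingale and $\E_x[U_{s+1}\mid X_0,\dots,X_s]=U_s\{1-\eps_g(X_s)\}$. Since
$Q_g^{[S]}(x)\ge U_S^2\,K^{[S]}(x)$ as measures, the squared Hellinger distance between the two path
laws is at most $1-\E_xU_S$.

Let $\sigma=S\wedge\min\{s:U_s>2\text{ or }\Sigma_s\ge1\}$. As $\eps_g\le1$, we have
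$\Sigma_\sigma\le2(1\wedge\Sigma_S)$. Therefore
\[
1-\E_xU_\sigma=\E_x\sum_{s<\sigma}U_s\eps_g(X_s)\le4b,\qquad
\E_x(U_\sigma-1)^2\le2(1-\E_xU_\sigma)\le8b .
\]
On $\{\sigma<S\}$ we have $U_\sigma\le2(U_\sigma-1)^2+2\cdot\one\{\Sigma_S\ge1\}$, because
$u\le2(u-1)^2$ for $u\ge2$. Hence
\[
1-\E_xU_S\le1-\E_xU_\sigma+\E_x[U_\sigma\one\{\sigma<S\}]\le4b+16b+2b=22b .
\]
The inequality $\|P-Q\|^2\le8H^2(P,Q)$ completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:regret}}
Let $\cF_j$ be generated by $X_0,\dots,X_j$ and $\eta_0,\dots,\eta_{j-1}$, and put
$e_j(g)=(\eps_g+\zeta)(X_j)$. Average Lemma \ref{lem:score} over $g'\sim w_j$, using Jensen's
inequality for the second moment. This gives
\begin{equation}\label{eq:mom}
\E[A_j(g)\mid\cF_j]\ge\tfrac12\ell_j-16e_j(g),\qquad
\E[A_j(g)^2\mid\cF_j]\le14\ell_j+56e_j(g).
\end{equation}
Since $\gamma=1/56$ and $\log(1+y)\ge y-y^2$ for $|y|\le1/2$,
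\[
\E[\log w_{j+1}(g)-\log w_j(g)\mid\cF_j]\ge\gamma\{\tfrac14\ell_j-17e_j(g)\}.
\]
Sum over $j<2n$ and use $w_{2n}(g)\le1$ to get
\[
\E_x\sum_{j<2n}\ell_j\le224\log(1/\pi_g)+68\,\E_x\sum_{j<2n}e_j(g).
\]
Because $\zeta(X_j)\le e_j(g)$, we conclude that
$\sum_{j<2n}u_j(x)\le224(r_g(x)-1)\le224\lfloor r_g(x)\rfloor$. \qed

\subsection{Proof of Proposition \ref{prop:freeze}}
Let $\varphi(v)=(1-v)_+^2$. For $v>0$ and $|y|\le1/2$,
\begin{equation}\label{eq:taylor}
\varphi(v(1+y))\le\varphi(v)+\varphi'(v)vy+2vy^2 .
\end{equation}
For $v\le2$ this holds because $\varphi'$ is $2$-Lipschitz and $v^2\le2v$. For $v>2$ all terms but
the last vanish.

Fix $g$. Put $V_s(g)=w_{j+s}(g)/w_j(g)$ and $\sigma_g=S\wedge\min\{s:V_s(g)<1/2\}$. If
$\sigma_g=S$, then $V_s(g)\ge1/2$ for all $s<S$. Otherwise $\varphi(V_{\sigma_g}(g))>1/4$. In both
cases,
\begin{equation}\label{eq:split}
1\wedge\sum_{s<S}\eps_g(X_{j+s})\le2\sum_{s<S}V_s(g)\eps_g(X_{j+s})+4\varphi(V_{\sigma_g}(g)).
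\end{equation}
Apply \eqref{eq:taylor} with $y=\gamma A_{j+s}(g)$. Using \eqref{eq:mom} and $-2\le\varphi'\le0$,
\[
\E[\varphi(V_{s+1}(g))-\varphi(V_s(g))\mid\cF_{j+s}]
\le\gamma V_s(g)\{34e_{j+s}(g)+\tfrac12\ell_{j+s}\}.
\]
The right side is nonnegative, and $\varphi(V_0(g))=0$. Multiply by the $\cF_{j+s}$-measurable
factor $w_j(g)\one\{s<\sigma_g\}$ and sum over $s$ and $g$. Since $w_j(g)V_s(g)=w_{j+s}(g)$,
\[
\E_x\sum_gw_j(g)\varphi(V_{\sigma_g}(g))
\le\gamma\sum_{s<S}\E_x\{34.5\,\ell_{j+s}+34\,\zeta(X_{j+s})\}\le\sum_{s<S}u_{j+s}(x).
\]
Now multiply \eqref{eq:split} by $w_j(g)$, sum over $g$ and take expectations. The two terms
contribute at most $2\sum_su_{j+s}(x)$ and $4\sum_su_{j+s}(x)$. \qed

\subsection{Proof of Theorem \ref{thm:main}}
Let $X_{T+1},X_{T+2},\dots$ be the true continuation of the series, and put
\[
\Psi_S=\E\Big[1\wedge\sum_{s<S}\eps_{\ghat}(X_{T+s})\Big].
\]
Given $X_T$, the continuation is independent of $\ghat$. So Proposition \ref{prop:path} gives
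$\cR_{T,S}\le176\Psi_S$. It remains to prove that, for each $g\in\cG$,
\begin{equation}\label{eq:Psi}
\Psi_S\le2688\,\kappa_n(S,r_g).
\end{equation}
If $S\ge n$, one interval covers $I_n$ and $\kappa_n(S,r_g)=1$. So assume that $S<n$.

Condition on $\tau=t$ and $X_t=x$. By homogeneity, the chain and the weights then evolve as if they
were started at time $0$ from $x$ and $\pi$. Therefore
\[
\Psi_S=\frac1n\sum_{t\in I_n}\int a_{T-t}(x)\,p_t(dx).
\]
Split $I_n$ into consecutive blocks $\mathcal I_1,\mathcal I_2,\dots$ of length $S$, the last
possibly shorter. Put $c_k(x)=\max_{t\in\mathcal I_k}a_{T-t}(x)\in[0,1]$.

For $t\in I_n$ and $0\le s<S$, the index $j=T-t+s$ lies in $\{0,\dots,2n-1\}$. A given $j$ arises
from at most $S$ consecutive values of $t$, and these meet at most two blocks. Propositions
\ref{prop:freeze} and \ref{prop:regret} thus give
\[
\sum_kc_k(x)\le12\sum_{j<2n}u_j(x)\le2688\lfloor r_g(x)\rfloor .
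\]

Let $\bar p=n^{-1}\sum_{t\in I_n}p_t$, and let $F_k$ be the density of
$n^{-1}\sum_{t\in\mathcal I_k}p_t$ with respect to $\bar p$. Let $\mathcal J(x)$ index the
$\lfloor r_g(x)\rfloor$ largest values of $F_k(x)$. Break ties by index, and take all blocks if
there are fewer. The numbers $c_k(x)/2688$ lie in $[0,1]$ and sum to at most
$\lfloor r_g(x)\rfloor$. Hence
\[
\Psi_S\le\int\sum_kc_kF_k\,d\bar p\le2688\int\sum_{k\in\mathcal J(x)}F_k(x)\,\bar p(dx).
\]
The last integral is the probability that $\tau$ lies in a block indexed by $\mathcal J(X_\tau)$.
Listing the left endpoints of these blocks is an $r_g$-rule that covers them. This proves
\eqref{eq:Psi}. \qed

\subsection{Proofs of Corollaries \ref{col:conv} and \ref{col:fresh}}
If $\|p_t-p_\infty\|\to0$, then $p_\infty$ is invariant, because
$\|p_\infty K-p_\infty\|\le\|p_\infty-p_t\|+\|p_{t+1}-p_\infty\|$. It follows that
$\|p_t-p_\infty\|$ is nonincreasing and that
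\[
\int r_g\,dp_\infty=1+\log(1/\pi_g)+2n\int(\eps_g+\zeta)\,dp_\infty .
\]
Theorem \ref{thm:main} and \eqref{eq:nu} with $\nu=p_\infty$ now give Corollary \ref{col:conv}.

For Corollary \ref{col:fresh}, let $b_g(x)=\E_x[1\wedge\sum_{s<S}\eps_g(X_s)]\in[0,1]$. Jensen's
inequality and Proposition \ref{prop:path} give $\cR^\circ_{T,S}\le176\,\E\int b_{\ghat}\,dp_T$.
Given the data and $\ghat$, the state $X_{T+k}$ has law $K^k(X_T)$. So
\[
\E\int b_{\ghat}\,dp_T\le\E\,b_{\ghat}(X_{T+k})+\beta_T(k)\le\Psi_{S+k}+\beta_T(k),
\]
and \eqref{eq:Psi} applies. \qed

\subsection{Proof of Theorem \ref{thm:lower}}
We turn a dating rule into a sparse set of marked times. At each marked time the chain uses one of
$R$ unknown bits. With probability of order $\kappa_T(S,R)$, a bit that has never been used is
needed within $S$ steps after time $T$.

We may assume that $S\le T$. Indeed, both losses are nondecreasing in $S$, and
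$\kappa_T(T,R)=1$. Let $L$ be an $R$-rule, with values in $I_T$, that attains $\kappa_T(S,R)$. It
exists because one can maximize at each $x$ over finitely many lists.

\emph{Step 1: the chains.} Write the given chain as $Z_{t+1}=F(Z_t,\xi_t)$, with i.i.d.\ uniform
seeds $\xi_t$. Let $J_t$ be uniform on $\{0,\dots,8T-1\}$, let the color $\chi_t$ be uniform on
$\{1,\dots,R\}$, and let $Y_0$ be a fair bit. All these variables and $Z_0$ are independent. Denote
their collection by $\omega$. Define marks and active marks by
\[
M_t=\one\{J_t<T,\ T+J_t\in L(Z_{t+J_t})\},\qquad
M'_t=M_t\,\one\Big\{\sum_{i=0}^{T-1}M_{t+i}\le R\Big\}.
\]
For $\theta\in\{0,1\}^R$, set
\[
W_t=(\xi_u,J_u,\chi_u)_{t\le u<t+3T},\qquad
Y_{t+1}=Y_t+M'_t\,\theta_{\chi_t}\ (\mathrm{mod}\ 2),\qquad X_t=(Z_t,W_t,Y_t).
\]
The pair $(Z_t,W_t)$ determines $Z_t,\dots,Z_{t+3T}$. It therefore determines $M_{t+s}$, $M'_{t+s}$
and $\chi_{t+s}$ for $0\le s<T$, by maps that do not depend on $t$. So $X_{t+1}$ is a fixed function
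of $X_t$, $\theta$ and one fresh triple, and $\{X_t\}$ is a homogeneous chain. Call its kernel
$K_\theta$.

\emph{Step 2: properties (i) and (ii).} The state $Z_t$ depends only on $Z_0$ and earlier seeds, so
it is independent of $W_t$. The bit $Y_t$ equals $Y_0$ plus a function of the other variables, so
it is fair and independent of $(Z_t,W_t)$. Hence $X_t$ has law $p_t\otimes\Lambda$, where $\Lambda$
depends on neither $t$ nor $\theta$. Every atomless probability measure on a standard Borel space
is carried to $\mathsf U$ by a Borel isomorphism \cite[Theorem 17.41]{Kec}. Recoding $(W_t,Y_t)$ in
this way gives (i).

Any $T$ consecutive times contain at most $R$ active marks, by the condition imposed at the first
of them. This holds from every starting state. The kernels $K_\theta$ and $K_0$ differ only at
states with an active mark, which gives (ii).

\emph{Step 3: marks are sparse.} Given the sequence $Z=\{Z_t\}$, the marks are independent
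Bernoulli variables with means
\[
b_t=\frac1{8T}\sum_{j=0}^{T-1}\one\{T+j\in L(Z_{t+j})\}.
\]
As $t$ runs over $T$ consecutive times, $u=t+j$ takes fewer than $2T$ values. For each $u$, at most
$R$ values of $j$ contribute. Thus, for every $a\ge0$,
\begin{equation}\label{eq:sparse}
\sum_{t=a}^{a+T-1}b_t\le R/4 .
\end{equation}

\emph{Step 4: a mark falls in the forecast window.} Let $V\in[0,1]$ be the fraction of $u\in I_T$
such that $L$ covers $u$ at $Z_u$. Then $\E V=\kappa_T(S,R)$. Substituting $i=T+j$,
\[
\sum_{s<S}b_{T+s}=\frac1{8T}\sum_{s<S}\sum_{i\in I_T}\one\{i\in L(Z_{i+s})\}\ge\frac V8 .
\]
So, given $Z$, the window $\{T,\dots,T+S-1\}$ contains a mark with probability at least
$1-e^{-V/8}\ge V/9$.

Let $t_1$ be the first such mark. Given $Z$ and $t_1$, the marks before $T$, the marks after $t_1$
and all colors keep their distributions. By \eqref{eq:sparse} and Markov's inequality, $t_1$ is
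inactive with probability at most $1/4$. By \eqref{eq:sparse} and a union bound, some mark before
time $T$ has color $\chi_{t_1}$ with probability at most $1/4$. Let $\mathcal E$ be the event that
$t_1$ exists and neither of these happens. It depends only on $\omega$, and
\[
\P(\mathcal E)\ge\kappa_T(S,R)/18 .
\]

\emph{Step 5: property (iii).} Let $\theta$ be uniform. Fix $\omega\in\mathcal E$ and the internal
randomness of the forecaster. Pair each $\theta$ with the vector $\theta'$ obtained by flipping
coordinate $\chi_{t_1}$. The two give the same $X_0,\dots,X_T$, and hence the same forecast.

The state $X_T$ determines $t_1$, its color and the fact that it is active. So under
$K_\theta^{[S]}(X_T)$, the increment of $Y$ at step $t_1$ equals $\theta_{\chi_{t_1}}$ almost
surely. The laws $K_\theta^{[S]}(X_T)$ and $K_{\theta'}^{[S]}(X_T)$ are therefore mutually
singular. Their distances to the forecast sum to at least $2$, so the mean square is at least $1$.
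The risk averaged over $\theta$ is thus at least $\P(\mathcal E)$.

For the unconditional laws, consider the paths whose first state shows an active $t_1$ and whose
$Y$-increment at that step differs from $\theta_{\chi_{t_1}}$. This set has probability zero under
the true law. By the same pairing, its probability under the generated law is at least
$\P(\mathcal E)/2$ on average over $\theta$. The average $L_1$ distance is then at least
$\P(\mathcal E)$. \qed

\subsection{Proofs of Theorem \ref{thm:minimax} and Corollary \ref{col:sharp}}
For the upper bound, use the uniform prior and optimal discriminators. Since $2n\le T+1$, each
chain in $\mathcal P(\cG,B)$ has a generator $g\in\cG$ with $r_g\le2+\log N+B\le5R$. Splitting a
list into five parts shows that $\kappa_n(S,5R)\le5\kappa_n(S,R)$. Now apply Theorem
\ref{thm:main}.

For the lower bound, use the chains of Theorem \ref{thm:lower}. If $R=\lfloor\log_2N\rfloor$, let
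$\cG$ contain a generator of each $K_\theta$. If $R=B$, let $\cG$ contain only a generator of
$K_0$, and use (ii). In both cases all the chains lie in $\mathcal P(\cG,B)$.

The left side of \eqref{eq:iff} equals $\kappa_T(1,1)$, and
$\kappa_T(1,1)\le\kappa_T(S,R)\le SR\,\kappa_T(1,1)$. This proves Theorem \ref{thm:minimax}.

For the corollary, let $Z_0$ be a fair bit and $Z_{t+1}=(Z_t+1)\one\{\xi_t<Z_t\}$. Here the seeds
are nonnegative integers with $\P(\xi_t<z)=(z/(z+1))^\alpha$ for $z=0,1,\dots$. Then $Z_t=t+1$ with
probability $\frac12(t+1)^{-\alpha}$, and $Z_t=0$ otherwise. The law of $Z_t$ is at $L_1$ distance
$(t+1)^{-\alpha}$ from the point mass at zero. With $R=\lfloor\log_2N\rfloor$, the rule
$L(z)=\{z-1\}\cap I_T$ and \eqref{eq:slow} give
\[
\kappa_T(S,R)\ge\max\big\{\tfrac12(2T)^{-\alpha},\ \min(1,SR/T)\big\}.
\]
Carry out the construction of Theorem \ref{thm:lower} with these seeds, omitting the recoding in
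Step 2. The state space is countable. Number its elements by integers, and add to each state an
independent uniform variable on $(0,1)$. The resulting real-valued chains have marginal and
transition densities. Their marginals remain at distance $(t+1)^{-\alpha}$ from their limit. Steps
3--5 apply unchanged once the added variables are included in $\omega$. \qed

\subsection{Proof of Proposition \ref{prop:net}}
Let $g$ and $\tilde g$ have the form \eqref{eq:net}, with the same $\sigma$ and any measurable
$\mu$ and $\tilde\mu$. Joint convexity of $H^2$ gives
\begin{equation}\label{eq:gauss}
H^2(Q_g(x),Q_{\tilde g}(x))\le
\E\Big[1-\exp\Big\{-\frac{\|\mu(\eta',x)-\tilde\mu(\eta',x)\|_2^2}{8\sigma^2}\Big\}\Big].
\end{equation}

(a) Put $\Gamma=M(\cW+1)$ and $\delta=\sigma/(T\cD\Gamma^{\cD+1})$. Let $\cG$ consist of the members
of $\mathcal N$ whose parameters are multiples of $\delta$. Then
$\log|\cG|\le C\cK\{\cD\log\Gamma+\log(T/\sigma)\}$.

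Given $g\in\mathcal N$, round its parameters toward zero to get $\tilde g\in\cG$. Write
$\varrho=1\vee\|(\eta',x)\|_\infty$. The outputs of layer $l$ are bounded by $\Gamma^l\varrho$.
Their maximal difference $d_l$ between the two networks satisfies
$d_l\le\Gamma d_{l-1}+\delta\Gamma^l\varrho$, with $d_0=0$. Hence
$d_\cD\le\cD\delta\Gamma^\cD\varrho=\sigma\varrho/(T\Gamma)$. Since $p\le\cW$ and
$\E\varrho^2\le1+\cW+\|x\|_\infty^2$, the right side of \eqref{eq:gauss} is at most
$(1+\|x\|_\infty^2)/T^2$. So $\eps_{\tilde g}(x)\le2\eps_g(x)+2(1+\|x\|_\infty^2)/T^2$, and
Corollary \ref{col:conv} gives the claim.

(b) By Corollary \ref{col:conv}, it suffices to show that $\inf_{g\in\cG}\int\eps_g\,dp_\infty=0$.
Choose a measurable $\mu^*$ such that $\mu^*(\eta',x)$ has law $K(x)$. As $K(x)$ has a density, the
law of $\mu^*(\eta',x)+\sigma\eta''$ tends to $K(x)$ in $L_1$ as $\sigma\to0$. By dominated
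convergence, a rational $\sigma$ makes the integrated squared Hellinger distance as small as we
wish.

ReLU networks are uniformly dense among continuous functions on compact sets \cite{LLPS}, and so are
those with rational parameters. By Lusin's theorem, they approximate $\mu^*$ in probability under
the law of $\eta'$ times $p_\infty$. Inequality \eqref{eq:gauss} and the triangle inequality finish
the proof. \qed

\subsection{An additional lemma}
The following is a version of the moment bounds for robust tests in \cite{Bar11,BB}. It allows
inexact discriminators and simulated centering.

\begin{lem}\label{lem:score}
Fix $x\in\cX$ and $g,g'\in\cG$, and write $\eps=\eps_g(x)$, $\eps'=\eps_{g'}(x)$ and
$\zeta=\zeta(x)$. Then
\[
\E_x\phi_0(g,g')\ge\tfrac12\eps'-16(\eps+\zeta),\qquad
\E_x\phi_0(g,g')^2\le14\eps'+56(\eps+\zeta).
\]
\end{lem}

\begin{proof}
Let $q,u,v$ be the square roots of the densities of $K(x),Q_g(x),Q_{g'}(x)$ with respect to their
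sum. Integrals and $L_2$ norms below refer to that sum. Write $\psi=\psi_{g,g'}(x,\cdot)$ and put
\[
\bar u=\frac{u+v}2,\qquad d=\frac{u-v}2,\qquad e=\bar u\psi-d .
\]
Then $\|q-u\|_2^2=2\eps$ and $\|q-v\|_2^2=2\eps'$. The parallelogram law gives
$\|q-\bar u\|_2^2+\|d\|_2^2=\eps+\eps'$.

We first show that $\|e\|_2^2\le4\zeta$. Where $\bar u=0$ we have $e=0$. Elsewhere, write
$D_{g,g'}(x,\cdot)=\sin^2\vartheta$ and $u^2/(u^2+v^2)=\sin^2\vartheta^*$, with angles in
$[0,\pi/2]$. Then $\psi=\tan(\vartheta-\pi/4)$ and $d/\bar u=\tan(\vartheta^*-\pi/4)$, so
$|\psi-d/\bar u|\le2|\sin(\vartheta-\vartheta^*)|$. By Jensen's inequality, the Bernoulli relative
entropy satisfies
\[
\mathrm{kl}(\sin^2\vartheta^*,\sin^2\vartheta)\ge-2\log\cos(\vartheta-\vartheta^*)
\ge\sin^2(\vartheta-\vartheta^*).
\]
The shortfall of $D_{g,g'}$ in $\mathcal L_x$ is the integral of the left side against the
probability density $(u^2+v^2)/2$. This density is at least $\bar u^2$, and $\sin^2\le1$. It follows
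that $\|e\|_2^2\le4\zeta$.

For the mean, use the identities
\[
q^2-\frac{u^2+v^2}2=(q-u)(q-v)+2\bar u(q-\bar u),\qquad 2\int(q-\bar u)d=\eps'-\eps .
\]
Since $|\psi|\le1$, the Cauchy--Schwarz inequality gives
\begin{align*}
\E_x\phi_0(g,g')&=\eps'-\eps+\int\psi(q-u)(q-v)+2\int(q-\bar u)e\\
&\ge\eps'-\eps-2\sqrt{\eps\eps'}-4\sqrt{(\eps+\eps')\zeta}.
\end{align*}
Now use $2\sqrt{\eps\eps'}\le\eps'/4+4\eps$ and
$4\sqrt{(\eps+\eps')\zeta}\le(\eps+\eps')/4+16\zeta$ to get the first claim.

For the second moment, note that $q\psi=(q-\bar u)\psi+d+e$ and $u^2+v^2\le4\bar u^2$. Hence
\begin{align*}
\E_x\phi_0(g,g')^2&\le2\int q^2\psi^2+\int(u^2+v^2)\psi^2\\
&\le6(\|q-\bar u\|_2^2+\|d\|_2^2+\|e\|_2^2)+8(\|d\|_2^2+\|e\|_2^2)
\le14(\eps+\eps'+4\zeta).\qedhere
\end{align*}
\end{proof}

\end{document}
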